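# THE LEAST EXACT PARAMETER OF LOWER ORDER PENALTY FUNCTIONS FOR OBSTACLE-TYPE PROGRAMS

Claude

*Autonomous unpublished manuscript*

In this paper, we study the minimization of an L♮-convex function under lower bounds on the variables. The least exact penalty parameter of the generalized augmenting function $\sum_j\omega_j|u_j|^\gamma$, $0<\gamma\le1$, is determined up to a factor independent of the number of constraints. It suffices to test perturbations that take a single nonzero value. The loss is an explicit factor $C_\gamma<e$, which is best possible. For a quadratic objective whose Hessian is a diagonally dominant M-matrix, the parameter is given, up to constants depending only on $\gamma$, by matrix inequalities involving the multipliers and slacks. We then consider the finite difference obstacle problem on a cube of dimension at least two, with quadrature weights and an obstacle that is negative on the boundary. Three penalty functions of order $\gamma$ that are equivalent on every mesh behave differently under refinement. Their least exact parameters remain bounded for all $C^\alpha$ obstacles precisely when $\alpha>0$, $\alpha\ge2\gamma$, and $\alpha\ge2/(2-\gamma)$, respectively.

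*MSC subject classification.* Primary: 90C30, 90C46. Secondary: 49J40.

*Key words.* Generalized augmented Lagrangian, lower order penalty function, least exact penalty parameter, L♮-convexity, obstacle problem.

**1. Introduction.** For a convex program with a unique multiplier vector, the $l_1$ penalty function becomes exact when its parameter exceeds the largest multiplier; see Bertsekas (1975). This rule is the same for any number $m$ of constraints. Huang and Yang (2003) removed the convexity of the augmenting function from the duality scheme of Rockafellar and Wets (1998). From the functions
$$\max_j|u_j|^\gamma,\qquad \Big(\sum_j|u_j|\Big)^\gamma,\qquad \sum_j|u_j|^\gamma$$
they recovered the penalty functions of Pang (1997), Luo et al. (1996), and Rubinov et al. (1999). They proved that these are exact for the same programs. They also cited a smaller least exact penalty parameter as a reason for taking $\gamma<1$.

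Their equivalence rests on a comparison whose constants grow with $m$. This leads to two questions. What replaces the rule of the largest multiplier when $\gamma<1$? And do the three functions remain equivalent as constraints become numerous?

In general, the least exact parameter is a supremum of difference quotients over all perturbations. It can be bounded through an error bound and a modulus of continuity of the objective; see Rubinov et al. (1999) and Dolgopolik (2016). Rubinov et al. (2002) studied how to reduce it, and Wu et al. (2004) obtained local exactness for every positive parameter under second-order conditions. We know of no earlier two-sided estimate in terms of multipliers that holds for $\gamma<1$ uniformly in $m$.

In this paper, we obtain such estimates for the third, separable, function when the constraints are lower bounds. For every L♮-convex objective, we show that it is enough to relax a set of constraints by a common amount, and we find the best constant in this reduction. For quadratic objectives in this class, we obtain a formula in terms of the multipliers, the slacks, and the Hessian. Both results become the classical rule at $\gamma=1$. For general convex objectives, the reduction can lose a factor arbitrarily close to $m$.

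We apply these results to the obstacle problem. The exactness theorems of Tran et al. (2015) and Koch (2021) concern the $L^1$ penalty and use bounds on second derivatives of the obstacle. The power penalty method of Wang et al. (2006) puts the fractional power in the equation, which corresponds to a convex, generally inexact, penalty term. We prove that every obstacle with a Hölder continuous gradient admits a separable lower order penalty with a mesh-independent exact parameter, even when the multiplier of the continuous problem is a singular measure. We also find the sharp growth rates of the three least exact parameters.

Several ideas come from elsewhere. Passing from level sets to functions by truncation is the method of Maz'ya (2011) and Bakry et al. (1995). Randomly shifted geometric levels, and the constant $e$, occur in online bidding (Chrobak et al. 2008). Our matrix inequalities are a variant of the subordination inequalities that Maz'ya and Verbitsky (2005) related to Morrey conditions on $R^d$. The exponent $2/(2-\gamma)$ is the regularity exponent of Phillips (1983) and Alt and Phillips (1986). Our extremal obstacles are potentials of the kind used by Carleson (1963).

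The paper is arranged as follows. In §2, we introduce the programs and their least exact parameters. In §3, we prove the estimates that are independent of $m$. In §4, we treat discrete and continuous obstacle problems.

**2. Generalized augmented Lagrangian and least exact parameter.** Let $f:R^m\to R\cup\{+\infty\}$ be proper, lower semicontinuous, convex, and bounded below, and let $\psi\in R^m$. Consider the program
$$\text{(P)}\qquad \inf f(x)\quad\text{s.t. } x_j\ge\psi_j,\quad j=1,\dots,m.$$
We assume that (P) has a solution $\bar x$ with finite value $M$, and denote its slack by $s=\bar x-\psi$.

Inequalities, positive parts, minima $\wedge$, and maxima $\vee$ of vectors are taken componentwise. Scalars are identified with constant vectors, and $1_S$ is the indicator vector of an index set $S$.

Fix $\gamma\in(0,1]$ and weights $\omega_j>0$, and write $\omega(S)=\sum_{j\in S}\omega_j$. The functions
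$$\sigma_{\max}(u)=\max_j|u_j|^\gamma,\qquad \sigma_{\rm sum}(u)=\Big(\sum_j\omega_j|u_j|\Big)^\gamma,\qquad \sigma_{\rm sep}(u)=\sum_j\omega_j|u_j|^\gamma\tag{1}$$
are generalized augmenting functions in the sense of Huang and Yang (2003). For any of them, the generalized augmented Lagrangian at the zero multiplier is
$$l(x,0,r)=\inf\{f(x)+r\sigma(u):x\ge\psi-u\}=f(x)+r\sigma((\psi-x)^+).$$

Put $F(w)=f(\bar x-w)-M$. The gain from relaxing the constraints by $u\ge0$ is
$$G(u)=M-\inf\{f(x):x\ge\psi-u\}=\sup\{-F(w):w\le s+u\}.$$
The function $G$ is finite and nondecreasing, and $G(0)=0$.

DEFINITION 2.1. The *least exact penalty parameter* of $\sigma$ is
$$r_\sigma=\sup\{G(u)/\sigma(u):u\ge0,\ u\ne0\}\in[0,+\infty].$$
For the functions (1), it is denoted by $r_{\max}$, $r_{\rm sum}$, and $r_{\rm sep}$.

The following elementary proposition shows that this number also controls local minimizers.

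PROPOSITION 2.1. *Let $\sigma$ be one of the functions* (1) *and let $r>0$.*

(i) *We have $\inf_xl(x,0,r)=M$ if and only if $r\ge r_\sigma$. If $r>r_\sigma$, the minimizers of $l(\cdot,0,r)$ are the solutions of* (P).

(ii) *If $r>r_\sigma/\gamma$, every local minimizer of $l(\cdot,0,r)$ with finite value solves* (P).

PROOF. (i) We have $\inf_xl(x,0,r)=M+\inf_{u\ge0}\{r\sigma(u)-G(u)\}$. When $r_\sigma$ is finite, we also have $l(x,0,r)\ge M+(r-r_\sigma)\sigma((\psi-x)^+)$. These relations give both assertions.

(ii) Let $x$ be infeasible with $f(x)<+\infty$, and put $P=\sigma((\psi-x)^+)>0$. For $0<t\le1$, the objective at $x+t(\bar x-x)$ is at most $f(x)+tr_\sigma P$. The penalty term there is at most $r(1-t)^\gamma P\le r(1-\gamma t)P$. Hence $x$ is not a local minimizer. A feasible local minimizer solves (P) by convexity. □

REMARK 2.1. Suppose that $\inf f>0$ and the weights are one. For $0\le a\le M$,
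$$\gamma M^{\gamma-1}(M-a)\le M^\gamma-a^\gamma\le M^{\gamma-1}(M-a).$$
Thus the least exact parameter of the nonlinear penalty function $L_\gamma=[f^\gamma+r\sigma_{\rm sep}((\psi-x)^+)]^{1/\gamma}$ lies between $\gamma M^{\gamma-1}r_{\rm sep}$ and $M^{\gamma-1}r_{\rm sep}$.

DEFINITION 2.2 (MUROTA 2003). The convex function $f$ is *L♮-convex* if
$$f(x)+f(z)\ge f((x+t)\wedge z)+f(x\vee(z-t)),\qquad\forall\,x,z\in R^m,\ t\ge0.$$

EXAMPLE 2.1. Let
$$f(x)=\sum_jf_j(x_j)+\sum_{i<j}f_{ij}(x_i-x_j),\tag{2}$$
where the summands are convex and may take the value $+\infty$. Then $f$ is L♮-convex. Indeed, with $w=z-x$, the two points on the right in Definition 2.2 are $z-(w-t)^+$ and $z-w\wedge t$. The vectors $(w-t)^+$ and $w\wedge t$ add up to $w$. Their corresponding components have the same sign, and so do their corresponding differences. It remains to use $\phi(a+b)+\phi(0)\ge\phi(a)+\phi(b)$, which holds for convex $\phi$ when $ab\ge0$.

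The form (2) includes Dirichlet, $p$-Dirichlet, and total variation energies on graphs, as well as isotonic regression and the duals of convex network flow problems.

LEMMA 2.1. *If $f$ is L♮-convex, then $F(w)\ge F(w^+)$ for all $w$, and*
$$G(u)\le G(u\wedge t)+G((u-t)^+),\qquad\forall\,u\ge0,\ t\ge0.\tag{3}$$

PROOF. Definition 2.2, with $z=\bar x$ and $x=\bar x-w$, gives
$$F(w)\ge F((w-t)^+)+F(w\wedge t).$$
For $t=0$, the last term is nonnegative because $\bar x-w\wedge0$ is feasible. This proves the first assertion. If $w\le s+u$, then $w\wedge t\le s+u\wedge t$ and $(w-t)^+\le s+(u-t)^+$, since $s\ge0$. Taking the supremum of $-F(w)$ proves (3). □

**3. Estimates of the least exact parameter.** In this section, we estimate $r_{\rm sep}$ with constants that depend only on $\gamma$. Define
$$\kappa(\tau)=\max_{S\ne\varnothing}\frac{G(\tau1_S)}{\omega(S)},\qquad K_\gamma=\sup_{\tau>0}\frac{\kappa(\tau)}{\tau^\gamma},\qquad C_\gamma=\inf_{b>0}\frac{b^\gamma}{\gamma\log(1+b)}.$$

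THEOREM 3.1 (REDUCTION TO TWO-VALUED PERTURBATIONS). *Consider* (P) *with an L♮-convex objective.*

(i) *For all $b>0$ and $u\ge0$,*
$$G(u)\le\sum_j\omega_j\phi_b(u_j),\qquad\text{where}\quad\phi_b(t)=\frac1{\log(1+b)}\int_0^{bt}\kappa(\tau)\frac{d\tau}{\tau}.$$

(ii) $K_\gamma\le r_{\rm sep}\le C_\gamma K_\gamma$.

(iii) *For each $\gamma$, no smaller constant than $C_\gamma$ is valid in* (ii) *for all $m$, even for linear programs of the form* (2) *with unit weights.*

PROOF. (i) We may assume that $\int_0^1\kappa(\tau)\,d\tau/\tau<+\infty$. Since $\kappa$ is nondecreasing, $\kappa(t)\to0$, and hence $G(u\wedge t)\to0$, as $t\downarrow0$.

For $\theta\in[0,1]$ and $k\in\mathbb Z$, put $t_k=(1+b)^{k+\theta}$. Apply (3) to $(u-t_k)^+$ with $t=bt_k$. Since $(u-t_k)^+\wedge bt_k\le bt_k1_{\{u>t_k\}}$, we get
$$G((u-t_k)^+)\le\kappa(bt_k)\,\omega(\{u>t_k\})+G((u-t_{k+1})^+).$$
The last term is zero for large $k$. Sum over $k\ge-n$, apply (3) to $u$ with $t=t_{-n}$, and let $n\to\infty$. This gives
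$$G(u)\le\sum_{k\in\mathbb Z}\kappa(bt_k)\,\omega(\{u>t_k\}).$$
Integration over $\theta$ yields
$$G(u)\le\frac1{\log(1+b)}\int_0^\infty\kappa(bt)\,\omega(\{u>t\})\frac{dt}t=\sum_j\omega_j\phi_b(u_j).$$

(ii) The first inequality follows from Definition 2.1. The second follows from (i), because $\phi_b(t)\le K_\gamma b^\gamma t^\gamma/(\gamma\log(1+b))$.

(iii) Let $\psi=0$, $t_0=1$, and $t_j=j^{-1/\gamma}$ for $j\ge1$. Write $\xi_j=x_{j+1}-x_j$, with $x_{m+1}=0$. Define
$$f(x)=-\sum_{j=1}^m\frac{\xi_j}{t_{j-1}}\qquad\text{if }0\le\xi_j\le t_{j-1}-t_j\text{ for all }j,$$
and $f(x)=+\infty$ otherwise. On the domain of $f$ we have $-x_j=\sum_{i\ge j}\xi_i\ge0$. Thus $\bar x=0$ and $M=0$.

Suppose that $f(x)<+\infty$ and $x\ge-\tau1_S$. Let $k\ge0$ be the largest integer with $\{1,\dots,k\}\subset S$. Then $x_{k+1}=0$, so $\xi_j=0$ for $j>k$. If $k=0$, then $f(x)=0$.

If $k\ge1$, the intervals $(t_j,t_j+\xi_j)\subset(t_j,t_{j-1})$, $j\le k$, are disjoint. They lie to the right of $t_k$ and have total length $-x_1\le\tau$. Therefore,
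$$-f(x)\le\sum_{j\le k}\int_{t_j}^{t_j+\xi_j}\frac{dt}t\le\log\Big(1+\frac\tau{t_k}\Big)\le\frac{(\tau/t_k)^\gamma}{\gamma C_\gamma}\le\frac{|S|\tau^\gamma}{\gamma C_\gamma}.$$
Hence $K_\gamma\le1/(\gamma C_\gamma)$.

Now take $\xi_j=t_{j-1}-t_j$ for every $j$. Then $|x_j|\le t_{j-1}$, so $\sum_j|x_j|^\gamma\le\log m+2$. On the other hand,
$$-f(x)=\sum_{j=2}^m\big[1-(1-1/j)^{1/\gamma}\big]=\gamma^{-1}\log m+O(1).$$
It follows that $r_{\rm sep}\ge1/\gamma-o(1)$ as $m\to\infty$, which proves (iii). □

REMARK 3.1. We have $C_1=1$ and $C_{1/2}\approx2.485$. The choice $b=e^{1/\gamma}$ shows that $C_\gamma<e$. Also $\gamma b^{-\gamma}\log(1+b)\le\gamma+1/e$ for all $b>0$, so $C_\gamma\to e$ as $\gamma\downarrow0$.

REMARK 3.2. Part (i) applies to any generalized augmenting function $\sigma(u)=\sum_j\omega_j\phi(|u_j|)$ with $\phi$ nondecreasing. For $r\ge r_\sigma$, it is necessary that $r\phi\ge\kappa$, and sufficient that $r\phi\ge\phi_b$ for some $b$.

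The next example shows that convexity alone does not suffice.

EXAMPLE 3.1. Take $\psi=0$, unit weights, and $f(x)=\max\{-1,x_1,x_2/\varepsilon,\dots,x_m/\varepsilon\}$ with $0<\varepsilon<1$. Then $G(u)=\min\{1,u_1,u_2/\varepsilon,\dots,u_m/\varepsilon\}$, so $K_\gamma=1/m$. The perturbation $(1,\varepsilon,\dots,\varepsilon)$ gives $r_{\rm sep}\ge1/(1+(m-1)\varepsilon^\gamma)$, and this bound tends to one as $\varepsilon\downarrow0$.

We now turn to quadratic objectives. Let $f(x)=\frac12x^TAx-q^Tx$, where $A$ is symmetric and positive definite, with nonpositive off-diagonal entries and nonnegative row sums $a_j$. Then
$$v^TAv=\sum_{i<j}|A_{ij}|(v_i-v_j)^2+\sum_ja_jv_j^2,\tag{4}$$
so $f$ has the form (2). The multiplier $\mu=A\bar x-q$ satisfies $\mu\ge0$ and $\mu_js_j=0$, and $F(w)=\frac12w^TAw-\mu^Tw$.

Let $W_\tau$ be the diagonal matrix whose $j$th entry is $\omega_j$ if $s_j\le\tau$ and zero otherwise. Let $R_\gamma$ be the least $\rho\ge0$ such that
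$$\operatorname{diag}(\mu)\preceq\tau A+\rho\,\tau^{\gamma-1}W_\tau,\qquad\forall\,\tau>0,\tag{5}$$
where $\preceq$ is the positive semidefinite order. Positive definiteness and complementarity imply that $R_\gamma$ is finite.

THEOREM 3.2 (MULTIPLIER FORMULA). *For such a quadratic objective,*
$$\frac{(\gamma+1)(\gamma+2)}6\,R_\gamma\le r_{\rm sep}\le\frac6{\gamma(\gamma+1)(2\gamma+1)}\,R_\gamma.$$

PROOF. For $p>0$ and $a>0$, put $\Phi_p(a,t)=(1-(t/a)^p)^+$, and let $\Phi_p(0,t)=0$. Direct calculation gives
$$\int_0^\infty|\partial_a\Phi_p(a,t)|^2\,t\,dt=\frac{p^2}{2p+2}.$$
By Minkowski's integral inequality, $a\mapsto\Phi_p(a,\cdot)$ is Lipschitz from $[0,\infty)$ to $L^2(t\,dt)$, with squared constant $p^2/(2p+2)$. Applying this to each term of (4), we find that, for $v\ge0$ and $z_j(t)=\Phi_p(v_j,t)$,
$$\int_0^\infty z(t)^TAz(t)\,t\,dt\le\frac{p^2}{2p+2}\,v^TAv.\tag{6}$$

We first prove the upper bound. Let $w\ge0$ and $z_j(\tau)=\Phi_{1/2}(w_j,\tau)$, so that $\int_0^\infty z_j^2\,d\tau=w_j/6$. Test (5) with $z(\tau)$ and integrate over $\tau$. By (6),
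$$\frac16\mu^Tw\le\frac1{12}w^TAw+R_\gamma\sum_j\omega_j\int_{s_j}^\infty\tau^{\gamma-1}z_j(\tau)^2\,d\tau.\tag{7}$$
The $j$th integral vanishes if $w_j\le s_j$. Otherwise, put $a=w_j-s_j$ and $\tau=s_j+t$ with $0<t<a$. Then $\tau^{\gamma-1}\le t^{\gamma-1}$ and $\tau/w_j\ge t/a$. The integral is therefore at most
$$\int_0^at^{\gamma-1}\big(1-\sqrt{t/a}\big)^2dt=\frac{a^\gamma}{\gamma(\gamma+1)(2\gamma+1)}.$$
Thus (7) gives
$$-F(w)\le\frac{6R_\gamma}{\gamma(\gamma+1)(2\gamma+1)}\,\sigma_{\rm sep}((w-s)^+).$$
Lemma 2.1 extends this inequality to all $w$, and the upper bound follows.

For the lower bound, fix $\tau>0$ and $v\ge0$, and put $z_j(t)=\Phi_1(v_j,t)\in[0,1]$. Proposition 2.1(i), or Definition 2.1 directly, applied at $\bar x-\tau z(t)$ gives
$$\tau\mu^Tz(t)\le\frac{\tau^2}2z(t)^TAz(t)+r_{\rm sep}\tau^\gamma\sum_{j:\,s_j\le\tau}\omega_jz_j(t)^\gamma.$$
Integrating against $t\,dt$ and using (6), we obtain
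$$\frac\tau6\sum_j\mu_jv_j^2\le\frac{\tau^2}8v^TAv+\frac{r_{\rm sep}\tau^\gamma}{(\gamma+1)(\gamma+2)}v^TW_\tau v.$$
By (4), replacing a vector by its componentwise absolute value does not increase $v^TAv$. The inequality thus holds for every $v$. Multiplying by $6/\tau$ gives (5) with $\rho=6r_{\rm sep}/((\gamma+1)(\gamma+2))$. □

REMARK 3.3. At $\gamma=1$, both constants equal one and $R_1=\max_j\mu_j/\omega_j$. At $\gamma=1/2$, the theorem reads $\frac58R_{1/2}\le r_{\rm sep}\le4R_{1/2}$. We do not claim that these constants are optimal for $\gamma<1$. If all constraints are active and the weights are one, then
$$R_\gamma=\sup_{\tau>0}\tau^{1-\gamma}\lambda_{\max}(\operatorname{diag}(\mu)-\tau A).$$

**4. Applications to obstacle problems.** Let $d\ge2$ and $\Omega=(0,1)^d$. By an *obstacle* we mean a continuous function $\psi:R^d\to R$ that is negative on $\partial\Omega$ and positive somewhere in $\Omega$.

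For $h=1/N$, with $N$ an integer, the variables are indexed by the nodes of $h\mathbb Z^d$ in $\Omega$ and are extended by zero to all other nodes. Every node has the quadrature weight $\omega_j=h^d$. Put
$$E(x,z)=h^{d-2}\sum_{\{i,j\}}(x_i-x_j)(z_i-z_j),\qquad f(x)=\tfrac12E(x,x),$$
where the sum runs over lattice edges with an endpoint in $\Omega$. Both theorems of §3 apply. With $\Delta_h$ the usual difference Laplacian, the multiplier is $\mu_j=-h^d(\Delta_h\bar x)_j$ at nodes in $\Omega$. We set $\mu_j=0$ elsewhere.

Throughout this section, $h$ is sufficiently small. The letters $c,C$ denote positive constants that may depend on $d$, $\gamma$, $\psi$, and the numbers $\alpha,\theta$ below, but not on $h$.

LEMMA 4.1. (i) *The multiplier is supported in $\{\psi\ge0\}$. Moreover, $c\le M\le C$, $c\le\sum_j\mu_j\le C$, and $G(u)\le\min\{M,\mu^Tu\}$.*

(ii) *Let $\phi:\bar\Omega\to R$ be nonpositive on $\partial\Omega$, and let $v=(\phi-x)^+$ at the nodes of $\bar\Omega$. Then*
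$$f(x+v)-f(x)\le E(\phi,v)-\tfrac12E(v,v).\tag{8}$$

PROOF. (i) The vector $\bar x^+$ is feasible and has no larger energy, so $\bar x\ge0$ by uniqueness. Complementarity gives the assertion about the support.

Choose a Lipschitz function $\zeta\ge0$ that vanishes on $\partial\Omega$ and equals one on $\Omega\cap\{\psi\ge0\}$. A fixed multiple of $\zeta$ is feasible, so $M\le C$. By Cauchy–Schwarz, $\sum_j\mu_j=E(\bar x,\zeta)\le C$.

Since $\bar x\ge c$ on a fixed ball, the discrete Poincaré inequality gives $M\ge c$. The identity $2M=\mu^T\psi$ then gives $\sum_j\mu_j\ge c$. Finally, the bounds on $G$ follow from $f\ge0$ and $f(x)\ge M+\mu^T(x-\psi)$.

(ii) Put $y=(x-\phi)^+$, so that $x=\phi-v+y$. The left side of (8) equals its right side plus $E(y,v)$. This last term is nonpositive because $y$ and $v$ are nonnegative with disjoint supports. □

**4.1. Concentration of the multiplier.** A *cube* is a set $Q=i+h\{0,\dots,n-1\}^d$, where $i\in h\mathbb Z^d$. Its side is $\ell(Q)=nh$. Define
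$$\beta=\frac2{2-\gamma},\qquad \mathcal M=\sup_Q\frac{\mu(Q)}{\ell(Q)^{d-2+\beta}}.$$
Thus $\mathcal M$ is a discrete Morrey norm. It equals $\max_j\mu_j/\omega_j$ when $\gamma=1$. By Lemma 4.1, $\mathcal M\ge c$. Distances in this subsection are measured in the maximum norm.

THEOREM 4.1. (i) *For every obstacle, $r_{\rm sep}\ge c\,\mathcal M^{2-\gamma}$.*

(ii) *Suppose that there is $\theta>0$ with the following property. Whenever $\mu_i>0$ and $h\le\ell\le1$, the nodes $j\in\Omega$ within distance $\ell$ of $i$ that satisfy $s_j\le\ell^\beta/\theta$ have total weight at least $\theta\ell^d$. Then $r_{\rm sep}\le C\mathcal M^{2-\gamma}$.*

The assumption in (ii) holds, for example, if active nodes occupy a fixed fraction of each of these neighborhoods.

PROOF. (i) Let $\delta>0$ be the distance from $\Omega\cap\{\psi\ge0\}$ to $\partial\Omega$. Consider a cube $Q$ with $\mu(Q)>0$ and side $\ell\le\delta/3$. The vector $\zeta_j=(1-\operatorname{dist}(j,Q)/\ell)^+$ is supported in $\Omega$ and satisfies $E(\zeta,\zeta)\le C\ell^{d-2}$. Testing exactness at $\bar x-\tau\zeta$ gives
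$$\tau\mu(Q)\le C\tau^2\ell^{d-2}+r_{\rm sep}\tau^\gamma(3\ell)^d.$$
With $\tau=\mu(Q)\ell^{2-d}/(2C)$, this yields $r_{\rm sep}\ge c(\mu(Q)\ell^{2-d-\beta})^{2-\gamma}$. The same estimate follows for larger cubes, because the support of $\mu$ is covered by a bounded number of cubes with sides in $[\delta/6,\delta/3]$.

(ii) We verify (5). Let $Q$ have side $L=2^kh$, and let $E_Q(v)$ be the contribution of its edges to $E(v,v)$. For $0\le n\le k$, let $v^{(n)}$ be obtained by averaging $v$ over the dyadic subcubes of side $L_n=2^{-n}L$. The difference $v^{(n+1)}-v^{(n)}$ is constant on cubes of side $L_{n+1}$. By the definition of $\mathcal M$ and the discrete Poincaré inequality,
$$\sum_{j\in Q}\mu_j\big(v^{(n+1)}_j-v^{(n)}_j\big)^2\le\mathcal ML_{n+1}^{\beta-2}\sum_{j\in Q}h^d\big(v_j-v_j^{(n)}\big)^2\le C\mathcal ML_n^\beta E_Q(v).$$
Summing the square roots, and writing $v_Q$ for the mean on $Q$, we get
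$$\sum_{j\in Q}\mu_j(v_j-v_Q)^2\le C\mathcal ML^\beta E_Q(v).$$
If $T\subset Q$ has weight at least $cL^d$, the Poincaré inequality also gives $L^dv_Q^2\le C\sum_Th^dv_j^2+CL^2E_Q(v)$. Since $\mu(Q)\le\mathcal ML^{d-2+\beta}$, we conclude that
$$\sum_{j\in Q}\mu_jv_j^2\le C\mathcal ML^\beta\Big(E_Q(v)+L^{-2}\sum_{j\in T}h^dv_j^2\Big).\tag{9}$$

Given $\tau>0$, define $\lambda$ by $\tau=C_0\mathcal M\lambda^\beta$. Here $C_0$ is a sufficiently large constant with $C_0\mathcal M\ge1/\theta$. Note that
$$\mathcal M\lambda^{\beta-2}=C_0^{1-\gamma}\mathcal M^{2-\gamma}\tau^{\gamma-1}.\tag{10}$$
We claim that
$$\operatorname{diag}(\mu)\preceq\tau A+C\mathcal M\lambda^{\beta-2}W_\tau.\tag{11}$$

If $\lambda<h$, this follows from complementarity and $\mu_j\le\mathcal Mh^{\beta-2}\omega_j$, since $\beta\le2$.

If $\lambda>1$, apply (9) to a cube of side $2^kh\in[2,4]$ containing all nodes of $\Omega$, with $T=Q\setminus\Omega$. Since $v=0$ on $T$, we obtain $\operatorname{diag}(\mu)\preceq C\mathcal MA\preceq\tau A$.

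If $h\le\lambda\le1$, tile the lattice by cubes of side $\ell=2^kh\in(\lambda/2,\lambda]$. Enlarge each tile of positive $\mu$-mass to a cube of side $4\ell$ containing all nodes within distance $\ell$ of the tile. The assumption supplies a set $T$ for (9) on which $s_j\le\ell^\beta/\theta\le\tau$. The enlarged cubes have bounded overlap, so summing (9) proves (11).

By (10) and (11), $R_\gamma\le C\mathcal M^{2-\gamma}$. Theorem 3.2 completes the proof. □

**4.2. Separation of the three penalty functions.** We write $C^\alpha$ for the local Hölder class $C^{0,\alpha}$ when $0<\alpha\le1$, and for $C^{1,\alpha-1}$ when $1<\alpha\le2$. The next theorem makes no assumption on the active set.

THEOREM 4.2 (SHARP GROWTH RATES). *Let $0<\alpha\le2$.*

(i) *For every obstacle in $C^\alpha$ and every $\gamma\in(0,1]$,*
$$r_{\max}\le C,\qquad r_{\rm sum}\le C\big(1+h^{\alpha-2\gamma}\big),\qquad r_{\rm sep}\le C\big(1+h^{\alpha(2-\gamma)-2}\big).\tag{12}$$

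(ii) *There is an obstacle in $C^\alpha$, independent of $h$ and $\gamma$, for which all three inequalities can be reversed, with $c$ in place of $C$.*

PROOF. (i) Lemma 4.1 gives $G(u)\le C\min\{1,\max_ju_j\}$, which proves the first bound.

For $0<\ell\le1$, let $\psi_\ell$ be the convolution of $\psi$ with an even mollifier of radius $\ell$. On $\bar\Omega$, we have the standard estimates
$$|\psi-\psi_\ell|\le C\ell^\alpha,\qquad|D^2\psi_\ell|\le C\ell^{\alpha-2},\qquad|\nabla(\psi-\psi_\ell)|\le C\ell^{\alpha-1},\tag{13}$$
the last one for $\alpha>1$. Taking $\ell=h$ gives $|\Delta_h\psi|\le Ch^{\alpha-2}$.

Let $u\ge0$, $V=\sum_j\omega_ju_j$, and $x\ge\psi-u$. We use (8) together with the identity $E(\phi,v)=-\sum_jh^d(\Delta_h\phi)_jv_j$. For $\phi=\psi$, the vector $x+v$ is feasible and $v\le u$. Hence
$$G(u)\le Ch^{\alpha-2}V.\tag{14}$$
Next take $\phi=\psi_\ell-C\ell^\alpha$, so that $\psi-2C\ell^\alpha\le\phi\le\psi$. Again $v\le u$, and Lemma 4.1(i) gives $f(x+v)\ge M-C\ell^\alpha$. Consequently,
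$$G(u)\le C\ell^\alpha+C\ell^{\alpha-2}V.\tag{15}$$
Use (14) if $V\le h^2$, use (15) with $\ell=\sqrt V$ if $h^2\le V\le1$, and use $G\le M$ if $V\ge1$. In each case, $G(u)\le C(1+h^{\alpha-2\gamma})V^\gamma$. This is the second bound.

For the third bound, it suffices by Theorem 3.1 to estimate $\kappa$. Let $x\ge\psi-\tau1_S$ and $v=(\psi-x)^+\le\tau1_S$. By (8),
$$M-f(x)\le E(\psi,v)-\tfrac12E(v,v).\tag{16}$$
At most $2d|S|$ edges meet $S$. If a function $\phi$ changes by at most $Lh$ along every edge, completing the square on these edges gives
$$E(\phi,v)-\tfrac12E(v,v)\le dL^2\omega(S).\tag{17}$$
With $\phi=\psi$, this shows that $\kappa\le Ch^{2\alpha-2}$ if $\alpha\le1$, and $\kappa\le C$ if $\alpha>1$.

If $\alpha>1$ and $\tau\le1$, write $\psi=\psi_\ell+(\psi-\psi_\ell)$ in (16), with $\ell=\tau^{1/\alpha}$. Sum by parts in the first term and apply (17) to the second. By (13),
$$\kappa(\tau)\le C\ell^{\alpha-2}\tau+C\ell^{2\alpha-2}\le C\tau^{2-2/\alpha}.\tag{18}$$
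These estimates give $\kappa(\tau)/\tau^\gamma\le C(1+h^{\alpha(2-\gamma)-2})$ for $\tau\ge h^\alpha$. For $\tau\le h^\alpha$, the same bound follows from (14). So (i) is proved.

(ii) Testing at $x=0$ shows that all three parameters are at least $c$ for every obstacle. This settles $\alpha=2$, so let $\alpha<2$.

Choose a compact set $Z$ within distance $1/8$ of the center of $\Omega$, and a probability measure $\nu$ on $Z$, such that, for all $z$ and $0<\ell\le1$,
$$\nu(B(z,\ell))\le C\ell^{d-2+\alpha},\qquad\operatorname{vol}\{\operatorname{dist}(\cdot,Z)\le\ell\}\le C\ell^{2-\alpha}.\tag{19}$$
For $\alpha=1$, take a sphere with normalized surface measure. Otherwise, take a product of $d$ self-similar Cantor sets, each of dimension $(d-2+\alpha)/d$, with its natural measure.

Let $\Gamma(t)=t^{2-d}$ if $d\ge3$, and $\Gamma(t)=-\log t$ if $d=2$. Define
$$\psi(z)=\int\Gamma(|z-y|)\,d\nu(y)-\Gamma(1/4).\tag{20}$$
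This function is positive at the center, negative on $\partial\Omega$, and harmonic off $Z$.

It also belongs to $C^\alpha$. For the sphere, this follows from the explicit formula for its potential. For $\alpha\ne1$, take two points at distance $\ell$ and split the integral at distance $2\ell$ from one of them. Summing (19) over dyadic shells bounds the difference of $\psi$ by $C\ell^\alpha$ if $\alpha<1$, and the difference of $\nabla\psi$ by $C\ell^{\alpha-1}$ if $\alpha>1$. The same summation gives, for all $\alpha<2$,
$$|D^4\psi(z)|\le C\int|z-y|^{-d-2}d\nu(y)\le C\operatorname{dist}(z,Z)^{\alpha-4}.$$

If $\mu_j>0$, then $\bar x_j=\psi_j$ while $\bar x\ge\psi$ at the neighboring nodes. Thus $\mu_j\le-h^d(\Delta_h\psi)_j$. By harmonicity and Taylor's formula,
$$\mu_j\le Ch^{d+2}\operatorname{dist}(j,Z)^{\alpha-4}\qquad\text{if }\operatorname{dist}(j,Z)\ge2h.$$
By (19), at most $Ch^{-d}\ell^{2-\alpha}$ nodes of $\Omega$ lie within distance $2\ell$ of $Z$ when $\ell\ge h$. For $\ell\ge2h$, the nodes at distances between $\ell$ and $2\ell$ therefore carry multiplier mass at most $Ch^2/\ell^2$. It follows that the nodes farther than $\Lambda h$ from $Z$ carry mass at most $C/\Lambda^2$, for $\Lambda\ge2$.

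Fix $\Lambda$ large, and let $S$ be the set of remaining nodes. By Lemma 4.1(i),
$$\mu(S)\ge c,\qquad\omega(S)\le Ch^{2-\alpha},\qquad E(1_S,1_S)\le2dh^{-2}\omega(S)\le Ch^{-\alpha}.$$
Hence $G(\tau1_S)\ge-F(\tau1_S)\ge c\tau-C\tau^2h^{-\alpha}$. Taking $\tau$ to be a small fixed multiple of $h^\alpha$, we obtain
$$G(\tau1_S)\ge ch^\alpha,\qquad\sigma_{\rm sum}(\tau1_S)\le Ch^{2\gamma},\qquad\sigma_{\rm sep}(\tau1_S)\le Ch^{\alpha\gamma+2-\alpha}.$$
The two quotients give the remaining lower bounds. □

REMARK 4.1. In the Hölder scale, the $l_1$ penalty function needs $C^{1,1}$ to guarantee a bounded parameter. For $\gamma=1/2$, the threshold is $C^{1,1/3}$ for $\sigma_{\rm sep}$ and Lipschitz continuity for $\sigma_{\rm sum}$. By Proposition 2.1(ii), whenever a bound in (12) is uniform, one value of $r$ makes $\bar x$ the only local minimizer of that penalty function on all sufficiently fine meshes.

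**4.3. The continuous problem.** Finally, we show that the threshold for $\sigma_{\rm sep}$ persists without discretization. Let $\bar x$ now minimize $J(x)=\frac12\int_\Omega|\nabla x|^2$ over $\{x\in H_0^1(\Omega):x\ge\psi\}$. Put
$$J_r(x)=J(x)+r\int_\Omega\big((\psi-x)^+\big)^\gamma.$$

THEOREM 4.3. *Let $0<\gamma\le1$ and $0<\alpha\le2$. The following statements are equivalent.*

(a) *For every obstacle in $C^\alpha$, the function $\bar x$ is the unique minimizer of $J_r$ on $H_0^1(\Omega)$ for all sufficiently large $r$.*

(b) $\alpha\ge2/(2-\gamma)$.

PROOF. Assume (b), so that $\psi\in C^\beta$ with $\beta=2/(2-\gamma)>1$. For $x\in H_0^1(\Omega)$, put $v=(\psi-x)^+$ and $v_k=(v-2^k)^+\wedge2^k$. These functions belong to $H_0^1(\Omega)$, and
$$J(x+v)-J(x)=\sum_{k\in\mathbb Z}\int_\Omega\Big(\nabla\psi\cdot\nabla v_k-\tfrac12|\nabla v_k|^2\Big).$$
The $k$th term is at most $C2^{k\gamma}\operatorname{vol}\{v>2^k\}$. For $k\ge0$, this follows by completing the square. For $k<0$, argue as for (18), with $\ell=2^{k/\beta}$: integrate by parts against $\psi_\ell$ and complete the square with $\nabla(\psi-\psi_\ell)$. Summation gives
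$$J(\bar x)\le J(x+v)\le J(x)+C\int_\Omega v^\gamma,$$
which proves (a).

Suppose that (b) fails. Then $\alpha<2$, and we take the obstacle (20). The solution $\bar x$ is superharmonic, and it is harmonic where $\bar x>\psi$; see Kinderlehrer and Stampacchia (1980). On each component of $\Omega\setminus Z$, the nonnegative superharmonic function $\bar x-\psi$ is either positive or identically zero. In both cases, $\bar x$ is harmonic there. Thus $\mu=-\Delta\bar x$ is supported on $Z$, and it is nonzero because $\bar x\ne0$.

Put $\zeta=(1-\operatorname{dist}(\cdot,Z)/\ell)^+$ for small $\ell$. By (19),
$$J_r(\bar x-\tau\zeta)-J_r(\bar x)\le-\tau\mu(Z)+C\tau^2\ell^{-\alpha}+Cr\tau^\gamma\ell^{2-\alpha}.$$
Let $\tau$ be a small fixed multiple of $\ell^\alpha$. The right side is then at most $-c\ell^\alpha+Cr\ell^{\alpha\gamma+2-\alpha}$. Since $\alpha(2-\gamma)<2$, this is negative for small $\ell$, whatever the value of $r$. Hence (a) fails. □

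REMARK 4.2. For the obstacle (20) with $1<\alpha<2$, the last calculation with $\gamma=1$ excludes every integral penalty whose integrand is $O(t)$ at the origin. In particular, it excludes all convex integrands that vanish at the origin and are finite near it. The nonconvex integrand $t^\gamma$ is exact for this obstacle precisely when $\gamma\le2-2/\alpha$.
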